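# Sharp Limits of Marginal-Gain Policy Learning When Utilities Are Submodular Only on Executable Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the guarantees of SubMAPL, the policy-learning method of Liu et al. for open multi-agent systems, can be extended. SubMAPL evaluates the team utility only on *executable* sets, which contain at most one action per agent. Its $1/2$ and $1/3$ guarantees nevertheless assume submodularity on all sets. We assume monotonicity and diminishing returns on executable sets only, which is equivalent to monotonicity and DR-submodularity of the partition multilinear extension.

With at most $n$ active agents and bounded marginal gains, the stagewise factor of SubMAPL becomes exactly $1/(1+H_{n-1})$, where $H_n$ is the harmonic number. For time-expanded utilities with a fixed participation schedule, the finite-horizon factor becomes exactly $1/(1+H_n)$, with the additive tracking term measured against an optimal action sequence.

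We then determine what any learner can achieve on a fixed utility with $m$ actions per agent. Allow $(nm)^{\ln n}$ evaluations, each omitting at most one agent, and a horizon between $n^3\ln m$ and $(nm)^{(\ln n)/2}$. As $n\to\infty$, the optimal factor is
$$(1+o(1))\left(\frac1m+\frac{2}{\ln(n\min\{n,m\})}\right).$$
It is attained by a variant of SubMAPL in which agents act uniformly at random almost all the time.

## I. Introduction

Task allocation in open multi-agent systems requires a changing team to learn from a utility that is not additive across agents. Liu et al. [1] address this problem with SubMAPL. Each agent evaluates the marginal gain of each of its actions against the sampled actions of the others, and then takes a KL-mirror step. Up to additive tracking terms, SubMAPL earns $1/2$ of the stagewise optimum. When the cumulative utility is itself submodular, it earns $1/3$ of the finite-horizon optimum.

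These results assume that the utility is monotone and submodular on every set of agent-action pairs, including sets in which one agent takes several actions at once. A Markov decision process does not assign rewards to such sets. They also play no role in the objective, the algorithm, or the partition multilinear extension (PME) on which the algorithm is built. Moreover, the factor $1/2$ is attributed to monotonicity and DR-submodularity of the PME in [1, Sec. I] and [2, Thm. 2]. It is therefore natural to expect that the assumption on non-executable sets can be removed. We show that it cannot, and we determine what remains without it. The theorems of [1], under their stated assumptions, are not contradicted.

For fully submodular utilities, the factor $1/2$ is classical for local optima [3], equilibria [4], no-regret play [5], and stationary points [6]. It is tight for stationary points of the policy-based extension [7]. These arguments pass through the union of two feasible solutions. Pedramfar and Aggarwal [8] recently proved the query form of a conjecture from [9]. They also showed that $1/2$ is optimal, in the worst case over matroids, when only bases may be queried.

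The utilities considered here are the monotone $k$-submodular functions [10], with $k=m$, and the PME is their multilinear extension [11]. With unrestricted evaluations, greedy selection attains $1/2$ [10]. A randomized method attains $m/(2m-1)$, and exceeding $(m+1)/(2m)$ by a constant requires exponentially many evaluations [12]. Extending a utility beyond its feasible domain is studied in [13], [14]. To our knowledge, the previous barriers for this class stop at $1/2$, even under base queries. The barrier proved here tends to zero as $n$ and $m$ grow.

*Contribution.* All three results concern utilities that are monotone and have diminishing returns on executable sets.

1. We prove a first-order inequality for the PME with constant $1+H_{n-1}$, and show that this constant is optimal for every $n$ (Theorem 1). With bounded marginal gains, it yields the exact stagewise factor of SubMAPL. We also find the exact finite-horizon factor for time-expanded utilities with a fixed schedule, when tracking is measured against an optimal action sequence (Theorem 2).

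2. We prove a lower bound for all learners whose evaluations omit at most $d$ agents (Theorem 4). Improving on the factor $1/m$ of uniform play by a constant requires $d=\Omega(n)$ or exponentially many evaluations and plays (Corollary 2).

3. We give a matching method for open systems (Theorem 3). For a fixed utility, $d\le n^{1-\gamma}$ with fixed $\gamma>0$, and the budgets and horizons in the abstract, the optimal factor is $(1+o(1))(1/m+1/L)$ (Corollary 1), where
$$L=\ln\min\{n/d,\sqrt{nm}\}.\tag{1}$$

*Organization.* Section II states the model. Section III proves the first-order inequality. Section IV describes the learning methods, Section V proves the performance bounds, and Section VI concludes.

*Notation.* Let $H_j=\sum_{b=1}^j1/b$, with $H_0=0$, and $[z]_+=\max\{z,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $F(e\mid S)=F(S\cup\{e\})-F(S)$. Vector inequalities are componentwise. The divergence $D_{\rm KL}$ is summed over the active agents.

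## II. System Setup and Problem Formulation

### A. Executably Submodular Utilities

Consider a finite team in which agent $i$ has a finite nonempty action set $\mathcal A_i$. A set of pairs $(i,a)$, with $a\in\mathcal A_i$, is *executable* if it has at most one pair per agent. It is a *joint action* if it has exactly one. Let $\mathcal I$ be the family of executable sets.

For $A\in\mathcal I$ and a set $Q$ of agents, let $A[Q]$ be the pairs of $A$ belonging to $Q$, and let $A^{-Q}=A\setminus A[Q]$. For a single agent, we write $A[i]$ and $A^{-i}$.

**Definition 1 (Executable Submodularity).** A function $F:\mathcal I\to\mathbb R_{\ge0}$ is *executably submodular* (ES) if $F(\emptyset)=0$ and
$$F(e\mid S)\ge F(e\mid S')\ge0$$
whenever $S\subseteq S'$, $e\notin S'$, and $S'\cup\{e\}\in\mathcal I$.

Every normalized monotone submodular function restricts to an ES function. The maximum $F^\star$ of an ES function is attained at a joint action.

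### B. Open System and Problem Statement

We use the model of [1]. At time $t=1,\dots,T$, the state is $s_t$ and the active team is $\mathcal N_t$. Each active agent receives a local observation and independently samples an action. The joint action $A_t$ earns $F_t(A_t;s_t)$, and the state then evolves.

Let $J=\mathbb E\sum_tF_t(A_t;s_t)$, and let $F_t^\star$ be the maximum of $F_t(\cdot\,;s_t)$. Let $J^\star$ be the largest value of $J$ over sequences of local policies, which may depend on time.

**Assumption 1 (Utilities and Sizes).** At every time and state, $F_t(\cdot\,;s_t)$ is ES with marginal gains at most $B$. Moreover, $|\mathcal N_t|\le n$ and $|\mathcal A_i|\le m$, where $m\ge2$.

The next assumption is the executable counterpart of [1, Assumption 3]. It is needed only for the finite-horizon factor.

**Assumption 2 (Time-Expanded Utility).** The sets $\mathcal N_t$ are fixed in advance. There is an ES function $\bar F$, whose agents are the pairs $(i,t)$ with $i\in\mathcal N_t$, such that along every execution and for every executable $S$ at time $t$,
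$$F_t(S;s_t)=\bar F(A_{1:t-1}\cup S)-\bar F(A_{1:t-1}).$$
Here actions carry their time index, and $A_{1:t-1}$ is the union of the earlier joint actions.

A *static instance* has one state, $n$ permanent agents with $m$ actions each, and a fixed ES utility $F$. We scale $F$ so that its largest singleton value is $1$. Hence $B=1$ and $F^\star\ge1$.

**Problem 1 (Optimal Learning Factor).** A *learner of depth $d$ and budget $M$* plays a joint action in each of $T$ rounds of an unknown static instance. It learns about $F$ only through exact values of adaptively chosen executable sets with at least $n-d$ pairs. On every run, it evaluates or plays at most $M$ sets. It may be randomized, centralized, and computationally unbounded. Its *factor* is $\inf_F J/(TF^\star)$. Determine the supremum $\alpha^\star$ of this factor over all such learners.

SubMAPL and difference-reward methods have depth $1$.

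## III. Partition Multilinear Extension

### A. Definition and Equivalence

Fix a team of $n$ agents. Let $\mathcal P$ consist of the vectors $x\ge0$ with $\sum_ax_{(i,a)}\le1$ for every $i$. Let $\mathcal F$ be the face on which all these sums equal $1$.

We write $A\sim x$ when agents choose independently, with agent $i$ choosing $a$ with probability $x_{(i,a)}$ and nothing with the remaining probability. The PME is $f(x)=\mathbb E_{A\sim x}F(A)$.

Let $g(A)$ have coordinates $F((i,a)\mid A^{-i})$. The function $f$ is affine in each agent's block, and block $i$ of $g(A)$ is independent of $A[i]$. Therefore
$$\nabla f(x)=\mathbb E_{A\sim x}\,g(A),\qquad \langle\nabla f(x),x\rangle=\mathbb E_{A\sim x}\langle g(A),\mathbf 1_A\rangle.\tag{2}$$

The forward direction of the next statement is known [1], [11].

**Proposition 1 (Equivalence).** $F$ is ES if and only if $f(0)=0$ and $\nabla f(x)\ge\nabla f(x')\ge0$ for all $x\le x'$ in $\mathcal P$.

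*Proof.* If $x\le x'$, samples $A\sim x$ and $A'\sim x'$ can be coupled so that $A\subseteq A'$. The forward direction follows from (2). For the converse, take $x=\mathbf 1_S$ and $x'=\mathbf 1_{S'}$. ∎

Thus Definition 1 says exactly that the PME is normalized, monotone, and DR-submodular on $\mathcal P$. In particular, $f$ is concave on each segment with comparable endpoints.

### B. A Sharp First-Order Bound

Consider an array $\phi(j,l)$ indexed by nonnegative integers with $j+l\le n$. Call it *regular* if $\phi(0,0)=0$ and both increments
$$\phi(j+1,l)-\phi(j,l),\qquad \phi(j,l+1)-\phi(j,l)\qquad(j+l<n)$$
are nonnegative and nonincreasing in each of $j$ and $l$. A regular array and a joint action $Y$ define the ES function
$$F_Y(S)=\phi(|S\cap Y|,|S\setminus Y|).\tag{3}$$

Conversely, let $F$ be ES and let $A,Y$ be joint actions. Define their *averaged array* by
$$\phi(j,l)=\mathbb E\,F(Y[P]\cup A[Q]),$$
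where $P,Q$ are uniformly random disjoint sets of agents of sizes $j,l$. Each increment is the expected marginal gain of a uniformly random further agent. The sets $P,Q$ for smaller sizes can be sampled as subsets of those for larger sizes, so the averaged array is regular.

Put $h_j=\phi(j,n-j)$ and $c_l=\phi(0,l)$. For $1\le j\le n$, put
$$v_j=\frac nj(h_j-h_0),\qquad \delta_j=h_j-\phi(j-1,n-j).$$
Then
$$h_0=F(A),\qquad v_1=\langle g(A),\mathbf 1_Y-\mathbf 1_A\rangle,\qquad v_n=F(Y)-F(A).$$

**Lemma 1 (Harmonic Recursion).** The averaged array satisfies
$$\delta_j\le\frac{v_j+h_0}{n}\quad(1\le j\le n),\qquad v_j\le v_{j-1}+\frac{h_0}{j-1}\quad(2\le j\le n).\tag{4}$$

*Proof.* Concavity in the first argument gives $\delta_j\le(h_j-c_{n-j})/j$. Concavity in the second gives $c_{n-j}\ge(1-j/n)h_0$. Together these prove the first inequality.

Monotonicity gives $h_{j-1}\ge\phi(j-1,n-j)$. Hence, for $j\ge2$,
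$$jv_j-(j-1)v_{j-1}=n(h_j-h_{j-1})\le n\delta_j\le v_j+h_0.$$
Rearranging proves the second inequality. ∎

**Theorem 1 (First-Order Bound).** For every ES function on $n$ agents and all $x,y\in\mathcal F$,
$$f(y)\le(1+H_{n-1})f(x)+\langle\nabla f(x),y-x\rangle.\tag{5}$$
For every $n\ge1$ and $m\ge2$, some ES function with $m$ actions per agent has a stationary point on $\mathcal F$ of value exactly $F^\star/(1+H_{n-1})>0$.

*Proof.* Lemma 1 gives $v_n\le v_1+H_{n-1}h_0$. Take expectations over independent $A\sim x$ and $Y\sim y$, and apply (2). This proves (5).

For tightness, define
$$\phi^\circ(j,l)=l+j(1+H_{n-l-1})\quad(l<n),\qquad \phi^\circ(0,n)=n.\tag{6}$$
The increment in $j$ is $1+H_{n-l-1}$. The increment in $l$ is $1$ when $j=0$, and $1-j/(n-l-1)$ when $j\ge1$. On $j+l<n$, both increments are nonnegative and nonincreasing in both arguments. Thus $\phi^\circ$ is regular.

Let $F$ be given by (3). No marginal gain exceeds $1+H_{n-1}$, so $F^\star=F(Y)=n(1+H_{n-1})$. If a joint action $A$ is disjoint from $Y$, then $F(A)=n$ and every coordinate of $g(A)$ equals $1$. Hence $\mathbf 1_A$ is stationary on $\mathcal F$. ∎

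Theorem 1 shows that monotonicity and DR-submodularity of the PME do not imply the factor $1/2$. With three agents, a stationary point can already have ratio $2/5$.

## IV. Diluted Policy Learning

The following method has parameters $\varepsilon\in(0,1]$ and $d\in\{1,\dots,n\}$. When fewer than $n$ agents are active, we pad the team with dummy agents that have one action and do not affect the utility.

**Algorithm 1 (Diluted SubMAPL).** At each time $t$:

1. Let $w_t$ collect the agents' tabular softmax distributions at their current observations. Let $u_t$ collect the uniform distributions on their action sets.
2. Sample $A_t\sim x_t=(1-\varepsilon)u_t+\varepsilon w_t$.
3. For each agent $i$, draw a uniformly random set $R_i$ of $d$ agents containing $i$. For every $a\in\mathcal A_i$, evaluate $\widehat g_{i,a,t}=F_t((i,a)\mid A_t^{-R_i};s_t)$.
4. Add $\eta\widehat g_t$ to the logits at the current observations. Call the resulting distributions $w_t^+$.
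5. Execute $A_t$. Remaining agents keep their logits, and arriving agents receive finite logits.

The choice $\varepsilon=d=1$ is SubMAPL. Uniform mixing is a standard exploration device [15], and marginal gains against a subsampled team are used in [7]. Here the uniform component will receive almost all the probability.

Let $y=(y_t)$ be a sequence of joint-action indicators, with $y_t$ determined before the sampling at time $t$. Following [1], define
$$\mathcal V_T(y)=\mathbb E\sum_{t<T}\big[D_{\rm KL}(y_{t+1}\Vert w_{t+1})-D_{\rm KL}(y_t\Vert w_t^+)\big]_+,$$
$$\mathcal C_T(y)=\frac{\mathbb E D_{\rm KL}(y_1\Vert w_1)+\mathcal V_T(y)}{2\eta}+\frac{\eta TnB^2}{4}.$$
We write $\mathcal C_T$ when each $y_t$ is a stagewise maximizer. For SubMAPL, this is the additive term of [1].

**Lemma 2 (KL-Mirror Bound [1]).** Under Assumption 1, for every $\eta>0$,
$$\mathbb E\sum_t\langle\widehat g_t,y_t-w_t\rangle\le2\mathcal C_T(y).$$

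*Proof.* The update and Hoeffding's lemma give
$$\begin{aligned}D_{\rm KL}(y_t\Vert w_t)-D_{\rm KL}(y_t\Vert w_t^+)&=\eta\langle\widehat g_t,y_t\rangle-\sum_i\ln\sum_aw_{i,a,t}\,e^{\eta\widehat g_{i,a,t}}\\&\ge\eta\langle\widehat g_t,y_t-w_t\rangle-\eta^2nB^2/2.\end{aligned}$$
The expected sum of the left-hand sides is at most $\mathbb E D_{\rm KL}(y_1\Vert w_1)+\mathcal V_T(y)$. ∎

Suppose that the agents are permanent, each has a single observation, the initial policies are uniform, and $y_t$ is constant. Then $\mathcal V_T(y)=0$, and the step size $\eta=B^{-1}\sqrt{2\ln m/T}$ gives
$$\mathcal C_T(y)\le nB\sqrt{(T\ln m)/2}.\tag{7}$$

## V. Performance Analysis

We first determine the factors of SubMAPL. We then analyze the diluted method and prove a matching lower bound.

### A. Exact Factors of SubMAPL

**Theorem 2 (Stagewise and Finite-Horizon Factors).** Run SubMAPL under Assumption 1.

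(a) We have
$$J\ge\frac{\mathbb E\sum_tF_t^\star-2\mathcal C_T}{1+H_{n-1}}.$$

(b) Suppose Assumption 2 also holds. Let the joint actions $Y_1,\dots,Y_T$ maximize $\bar F$, and put $y_t=\mathbf 1_{Y_t}$. Then
$$J\ge\frac{J^\star-2\mathcal C_T(y)}{1+H_n}.$$

(c) For every $n$, neither factor can be replaced by a larger one depending only on $n$. This remains true if the additive term is multiplied by any constant.

*Proof.* (a) Apply (5) at each time with $x=w_t$ and $y$ a stagewise maximizer. Sum over time, and use (2) and Lemma 2.

(b) We combine Lemma 1 with the hybrid argument used for $k$-submodular greedy selection [10], [12]. Fix an execution and a time $t$ with $n_t=|\mathcal N_t|\ge1$. Define
$$G_t(S)=\bar F(A_{1:t-1}\cup S\cup Y_{t+1:T}).$$
The marginal gains of $G_t$ are nonnegative and at most those of $F_t(\cdot\,;s_t)$. Form the averaged array of $A_t,Y_t$ for $F_t(\cdot\,;s_t)$ on the $n_t$ active agents.

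Switch these agents from $A_t$ to $Y_t$ in uniformly random order. The $j$th switch first removes a pair, which cannot increase $G_t$. It then adds a pair, whose expected gain is at most $\delta_j$. By (4),
$$G_t(Y_t)-G_t(A_t)\le\sum_{j=1}^{n_t}\delta_j\le v_1+\frac{h_0}{n_t}\sum_{j=1}^{n_t}(1+H_{j-1})=v_1+H_{n_t}h_0.$$
Times with no active agent contribute zero. Since $G_t(A_t)=G_{t+1}(Y_{t+1})$, summing over time gives
$$\bar F(Y_{1:T})\le(1+H_n)\bar F(A_{1:T})+\sum_t\langle\widehat g_t,y_t-\mathbf 1_{A_t}\rangle.$$
By (2), replacing $\mathbf 1_{A_t}$ with $w_t$ does not change the expectation. Also, $J=\mathbb E\bar F(A_{1:T})$ and $J^\star\le\bar F(Y_{1:T})$. Lemma 2 completes the proof.

(c) Fix $n$, set $m=T^2$, and let $T\to\infty$. Use $n$ permanent agents, a single observation, uniform initial policies, and the step size in (7).

For (a), use the utility defined by (3) and (6) in every round. Until some agent plays its action in $Y$, every coordinate of $\widehat g_t$ equals $1$, so the policies stay uniform. Such a play occurs with probability at most $nT/m=o(1)$. Thus $J=(n+o(1))T$, whereas $F_t^\star=n(1+H_{n-1})$. By (7), $\mathcal C_T=o(T)$.

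For (b), take $T$ even and divide time into blocks of two rounds. Let $\bar F$ be the sum over blocks of
$$\phi^\circ(j,l)+z\,\mathbf 1\{l<n\}.$$
Here $j$ and $l$ count the first-round pairs inside and outside $Y$, and $z\in\{0,1\}$ records whether agent $1$ takes any action in the second round.

The increment in $z$ is nonnegative and nonincreasing. The only increment of $\phi^\circ$ that changes is the $l$-increment at $(0,n-1)$, which becomes $1-z$. Hence $\bar F$ is ES.

Playing $Y$ throughout is optimal and earns $n(1+H_{n-1})+1=n(1+H_n)$ per block. In second rounds, each agent's feedback is constant across its actions. The preceding argument therefore shows that, with probability $1-o(1)$, SubMAPL earns exactly $n$ in every block. Again (7) gives $\mathcal C_T(y)=o(T)$. ∎

**Remark 1 (The Comparator Matters).** For $n=2$, part (b) gives $2/5$, which exceeds the factor $1/3$ in [1, Thm. 2]. The change of comparator is necessary. With the stagewise term $\mathcal C_T$, and with $J^\star$ as defined here, $1/3$ is tight even for coverage.

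To see this, keep the setting of part (c) with two agents, and give each block $b$ its own unit-weight targets. In the first round of the block:

- action $m$ of agent $i$ covers $q_i$ and $p_{3-i}$;
- action $b$ of agent $i$ covers two private targets;
- every other action of agent $i$ covers $p_i$.

In the second round, every action of agent $1$ covers $p_1,p_2$, and agent $2$ covers nothing. The joint action $(m,m)$ is always stagewise optimal, so this choice of maximizer gives $\mathcal C_T=o(T)$.

As long as only actions of the third kind have been played in first rounds, actions $b$ and $m$ have the smallest logit at the start of block $b$. Each then has probability at most $1/m$. With probability $1-o(1)$, SubMAPL thus earns $2$ per block, whereas playing $(b,b)$ in block $b$ earns $6$.

### B. Guarantee of the Diluted Method

Let $1\le d\le n/2$ and $0<\varepsilon\le1/2$. With $L$ from (1), define
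$$k=\lceil2\log_2n\rceil+2,\qquad \bar L=L+\ln(2k),\qquad \beta=\frac{1-\varepsilon}{m}.$$

**Lemma 3 (Diluted First-Order Bound).** Let $F$ be ES on $n$ agents with at most $m$ actions each. Let $y=\mathbf 1_Y$ for an optimal joint action $Y$. Let $x=(1-\varepsilon)u+\varepsilon w$, where $u$ is uniform and $w\in\mathcal F$. Let $\bar g$ be the mean feedback of Algorithm 1 when $A\sim x$. Then
$$\Big(1-\frac1n+\beta\bar L\Big)F^\star\le\Big(\bar L+2+\frac4\varepsilon\Big)f(x)+2\langle\bar g,y-w\rangle.\tag{8}$$

*Proof.* For $0<p\le1$, let
$$x_p=(1-p)x+py,\qquad V(p)=\frac{f(x_p)-f(x)}p.$$
We first bound the growth of $V$, and then bound $V$ at a small value of $p$ in two ways.

*1) Growth of $V$.* Put $z=\beta y$, so that $z\le x$. Monotonicity and concavity give $f(x)\ge f(z)\ge\beta F^\star$.

Let $z_p=(1-p)x+pz$. Then $x_p-z_p=p(y-z)\ge0$, and hence
$$\frac{\mathrm d}{\mathrm dp}f(x_p)=\langle\nabla f(x_p),y-x\rangle\le\langle\nabla f(x_p),y-z\rangle\le\frac{f(x_p)-f(z_p)}p.$$
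Concavity on the segment from $z$ to $x$ gives $f(z_p)\ge(1-p)f(x)+p\beta F^\star$. The derivative is therefore at most $V(p)+f(x)-\beta F^\star$. Since it also equals $V(p)+pV'(p)$, integration from $p$ to $1$ yields
$$F^\star-f(x)\le V(p)+\ln(1/p)\big(f(x)-\beta F^\star\big).\tag{9}$$

*2) The scale $p=d/n$.* For $A\sim x$, form the averaged array of $A,Y$, and set
$$\Gamma=n\big(\phi(1,n-d)-c_{n-d}\big).$$
Then $\mathbb E\Gamma=\langle\bar g,y\rangle$. For $1\le j\le d$, regularity gives
$$h_j-h_0\le h_j-c_{n-j}\le j\big(\phi(1,n-j)-c_{n-j}\big)\le j\Gamma/n,$$
so $v_j\le\Gamma$. Applying (4) for $j>d$ shows that $v_j\le\Gamma+(j-1)h_0/d$ for every $j\ge1$.

A sample from $x_p$ is obtained by switching each agent from $A$ to $Y$ independently with probability $p$. The number $K$ of switched agents is $\mathrm{Bin}(n,p)$ and is independent of $A$. Therefore
$$V(p)=\frac{\mathbb E[h_K-h_0]}p\le\mathbb E\Gamma+\frac{\mathbb E[K(K-1)]}{npd}f(x)\le\langle\bar g,y\rangle+f(x).\tag{10}$$

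*3) The scale $p=1/(2k\sqrt{nm})$, when $m\le n$.* Let $Z(A)=\langle g(A),y\rangle$, which lies in $[0,nF^\star]$. For $0<q\le p$, the likelihood ratio of sampling from $x_q$ relative to $x$ is
$$\Lambda=\prod_i(1+q\xi_i),\qquad \xi_i=\frac{\mathbf 1\{A[i]=Y[i]\}}{x_{Y[i]}}-1.$$
Under $x$, the $\xi_i$ are independent and have mean zero. Since $x_{Y[i]}\ge1/(2m)$, they satisfy $\xi_i\le2m$ and $\mathbb E\xi_i^2\le2m$. In particular, $kq\xi_i\le1$.

Using $1+\tau\le e^\tau\le1+\tau+\tau^2$ for $\tau\le1$, we obtain
$$\mathbb E_x\Lambda^k\le(1+2mk^2q^2)^n\le e^{1/2}<2.$$
Consequently, $\mathbb E_x[\Lambda\mathbf 1\{\Lambda>2\}]\le2^{1-k}\,\mathbb E_x\Lambda^k\le n^{-2}$. It follows that
$$\frac{\mathrm d}{\mathrm dq}f(x_q)\le\langle\nabla f(x_q),y\rangle=\mathbb E_x[\Lambda Z]\le2\langle\nabla f(x),y\rangle+\frac{F^\star}n.$$
Diminishing returns gives $\nabla f(x)\le\bar g$. Averaging over $q\in(0,p]$ proves
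$$V(p)\le2\langle\bar g,y\rangle+F^\star/n.\tag{11}$$

*4) Combination.* If $n/d\le\sqrt{nm}$, use (10). Otherwise $m<n$, and we use (11). In both cases $\ln(1/p)\le\bar L$, so (9) gives
$$\Big(1-\frac1n+\beta\bar L\Big)F^\star\le(\bar L+2)f(x)+2\langle\bar g,y\rangle.$$
Finally, $\varepsilon w\le x$, and $c_l$ is nondecreasing and concave with $c_0=0$. Thus
$$\varepsilon\langle\bar g,w\rangle\le\langle\bar g,x\rangle=n\,\mathbb E[c_{n-d+1}-c_{n-d}]\le\frac{n}{n-d+1}f(x)\le2f(x).$$
Writing $y=w+(y-w)$ proves (8). ∎

**Theorem 3 (Open-System Guarantee).** Under Assumption 1, with $1\le d\le n/2$ and $0<\varepsilon\le1/2$, Algorithm 1 satisfies
$$J\ge\frac{1-1/n+(1-\varepsilon)\bar L/m}{\bar L+2+4/\varepsilon}\;\mathbb E\sum_tF_t^\star-\mathcal C_T.$$

*Proof.* Apply (8) at each time, conditionally on the history before sampling. By Lemma 2, the last terms sum in expectation to at most $4\mathcal C_T$. Divide by $\bar L+2+4/\varepsilon$, which exceeds $4$. ∎

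The uniform component contributes the term of order $1/m$, and the learned component contributes the term of order $1/L$. When $L$ is large, a learned component of weight $L^{-1/2}$ is enough to obtain both.

### C. Lower Bound for All Learners

We use the hidden-solution method of value-oracle lower bounds [8], [12], [16]. The new ingredient is a shifted and truncated version of (6). With high probability, it takes the same value on every set that the learner examines.

**Theorem 4 (Lower Bound).** Let $m\ge2$, and let $r,d$ be positive integers with $W=2r+2d+1<n/2$. Let $X\sim\mathrm{Bin}(n,1/m)$. Every learner of depth $d$ and budget $M$ in Problem 1 has factor at most
$$\frac1m+\frac1{\ln(n/(2W))}+M\Pr\big(|X-n/m|>r\big).\tag{12}$$

*Proof.* *1) Construction.* Put $\mu=n/m$ and
$$j_0=\big[\lfloor\mu\rfloor-r-d\big]_+,\qquad l_0=n-\lceil\mu\rceil-r-d,\qquad N=n-j_0.$$
Then $N\ge n/2$ and $2\le N-l_0\le W$, so $l_0>0$. Define
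$$U(l)=\sum_{b=l}^{l_0-1}\frac1{N-1-b},$$
where the sum is zero for $l\ge l_0$. Comparison with an integral gives
$$U(0)\ge\ln\frac N{N-l_0}\ge\ln\frac n{2W}.$$
Let
$$\phi(j,l)=\min\{l,l_0\}+U(0)\min\{j,j_0\}+[j-j_0]_+U(l).\tag{13}$$

*2) Regularity.* Suppose $j+l<n$. The increment in $j$ is $U(0)$ if $j<j_0$, and $U(l)$ otherwise. The increment in $l$ is
$$1-\frac{[j-j_0]_+}{N-1-l}\quad\text{if }l<l_0,\qquad 0\quad\text{if }l\ge l_0.$$
It is nonnegative because $j-j_0\le N-1-l$. Both increments are nonincreasing in both arguments. Hence (3) defines an ES function $F_Y$ for each joint action $Y$. The scaling required in Problem 1 is the same for every $Y$ and does not affect ratios.

*3) The constant region.* We have $F_Y^\star\ge\phi(n,0)=nU(0)$. Whenever $j\ge j_0$ and $l\ge l_0$, the value of (13) is the constant $\kappa=l_0+j_0U(0)$. Since $j_0\le n/m$ and $l_0\le n$,
$$\frac\kappa{F_Y^\star}\le\frac1m+\frac1{U(0)}.\tag{14}$$

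Choose $Y$ uniformly at random. Fix an executable set $S$ with $|S|\ge n-d$, and complete it to a joint action $\bar S$. Then $X=|\bar S\cap Y|$ has distribution $\mathrm{Bin}(n,1/m)$, and
$$|S\cap Y|\ge[X-d]_+,\qquad |S\setminus Y|\ge n-X-d.$$
If $|X-\mu|\le r$, these counts are at least $j_0$ and $l_0$, respectively. Thus $F_Y(S)=\kappa$.

*4) Adaptivity.* Fix the learner's random choices, and run it with every value reported as $\kappa$. This produces at most $M$ evaluated or played sets, all independent of $Y$.

By a union bound, they all have true value $\kappa$, except with probability at most $M\Pr(|X-\mu|>r)$. When they do, induction shows that the actual run coincides with this run and earns $\kappa$ in every round. Otherwise it earns at most $F_Y^\star$ per round.

Average over $Y$ and the learner's random choices, and apply (14). For some $Y$, the ratio $J/(TF_Y^\star)$ is at most (12). ∎

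**Corollary 1 (Optimal Factor).** Fix $\gamma\in(0,1)$. In Problem 1, let $m\ge2$, $1\le d\le n^{1-\gamma}$, $M=(nm)^{\ln n}$, and $n^3\ln m\le T\le(nm)^{(\ln n)/2}$. As $n\to\infty$, uniformly in $m,d,T$,
$$\alpha^\star=(1+o(1))\left(\frac1m+\frac1{\ln\min\{n/d,\sqrt{nm}\}}\right).$$

*Proof.* Take $n$ large, and note that $\min\{\gamma,1/2\}\ln n\le L\le\ln n$.

For achievability, run Algorithm 1 with $\varepsilon=L^{-1/2}$, uniform initial policies, and the step size in (7). It has depth $d$ and evaluates or plays at most $T(n(m+1)+1)\le M$ sets. Since $\bar L=L+O(\ln\ln n)$, the coefficient in Theorem 3 is $(1-o(1))(1/m+1/L)$. By (7),
$$\frac{\mathcal C_T}{TF^\star}\le\frac1{\sqrt{2n}}=o(1/L).$$

For the converse, take $\mu=n/m$ and $r=\lceil20(1+\sqrt\mu)\ln^2n\rceil$ in Theorem 4. Then
$$W=O\big(\max\{d,\sqrt{n/m}\}\ln^2n\big).$$
Hence $W<n/2$ and $\ln(n/(2W))\ge L-O(\ln\ln n)$. It remains to bound the last term of (12).

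If $m\le n^2$, then $M\le e^{3\ln^2n}$, and Bernstein's inequality gives
$$\Pr(|X-\mu|>r)\le2\exp\Big(-\frac{r^2}{2\mu+2r/3}\Big)\le2e^{-15\ln^2n}.$$
If $m>n^2$, then $M\le m^{2\ln n}$ and $\mu<1$, so
$$\Pr(|X-\mu|>r)\le\Pr(X\ge r)\le(n/m)^r\le m^{-10\ln^2n}.$$
In both cases, the last term of (12) is at most $1/n=o(1/L)$. ∎

Setting $d=1$ gives the formula in the abstract. The next result allows much larger depths and budgets.

**Corollary 2 (Comparison With Uniform Play).** In Problem 1, uniform play has factor at least $1/m$. Fix $\delta\in(0,1)$ and put $c=e^{-2/\delta}/10$. For all sufficiently large $n$ and every $m\ge2$, any learner of depth at most $cn$ and budget at most $e^{c^2n}$ has factor at most $1/m+\delta$.

*Proof.* For an optimal joint action $Y$, we have $f(u)\ge f(\mathbf 1_Y/m)\ge F^\star/m$.

For the second claim, apply Theorem 4 with $r=d=\lfloor cn\rfloor$. For large $n$, we have $W\le5cn<n/2$, so the middle term of (12) is at most $\delta/2$. By Hoeffding's inequality, the last term is at most $2\exp(c^2n-2r^2/n)=o(1)$. ∎

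In contrast, greedy selection attains $1/2$ on the same utilities with $O(nm)$ evaluations, starting from the empty team [10]. The obstruction therefore comes from evaluating only nearly complete teams.

## VI. Conclusion

The constant-factor guarantees of SubMAPL depend on utility values that the system never realizes. If only the PME is assumed monotone and DR-submodular, the stagewise factor is exactly $1/(1+H_{n-1})$. For time-expanded utilities with a fixed schedule, the finite-horizon factor is exactly $1/(1+H_n)$ when tracking is measured against an optimal action sequence.

In the regime of Corollary 1, no learner asymptotically exceeds $1/m+1/L$, and diluted SubMAPL attains this value. Two questions remain open: the exact factor when evaluations may omit a constant fraction of the team, and the second-order term when $m$ is fixed.
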